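# THE WORST-CASE RATE OF A NON-MONOTONE SMOOTHING-TYPE ALGORITHM FOR THE SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Abstract.* The smoothing Newton algorithm of Tang, Dong, Fang and Sun for the second-order cone programming (SOCP) uses the Zhang–Hager non-monotone line search. We determine how slowly its squared residual can decay when the averaging weight is a constant $\lambda\in(0,1)$. If the number of cones, a solution, the starting point and the initial residual are bounded, then the squared residual of the $k$th iterate is $O((\log k)^{-\log_2(1/\lambda)})$. For every admissible choice of the other parameters, this order is attained by a bounded family of problems, depending on $k$, over one three-dimensional cone. With the monotone line search the rate is polynomial. The same family also separates the usual iteration counts. For every $\eta_0>0$ and for arbitrarily small tolerances $g$, it contains a problem on which the non-monotone algorithm needs at least $g^{-1+\eta_0}$ iterations, while the monotone one needs only polylogarithmically many.

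*Keywords:* second-order cone programming; smoothing Newton algorithm; non-monotone line search; worst-case rate; lower bound

*MSC 2020:* 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal K^n:=\{(x_1,\tilde x)\in\mathcal R\times\mathcal R^{n-1}: x_1\ge\|\tilde x\|\}$ be the second-order cone, and let $\mathcal K$ be a product of $r$ such cones. The SOCP and its dual are

$$\text{(P)}\quad\min\{c^{\rm T}x: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{b^{\rm T}y: A^{\rm T}y+s=c,\ s\in\mathcal K\}.$$

All theorems below concern problems with the following properties.

**Assumption 1.1.** The matrix $A$ has full row rank, and (P) and (D) have strictly feasible points.

Smoothing-type algorithms in the framework of Qi, Sun and Zhou [12] apply a damped Newton method to a smoothed optimality system $H(z)=0$. Tang, Dong, Fang and Sun [13] combined this framework with the non-monotone line search of Zhang and Hager [14]; a related method is due to Huang, Hu and Han [9]. The results of [13] are asymptotic: accumulation points are solutions, and convergence is quadratic under a non-singularity assumption. The experiments in [13] favour the averaging weight $\lambda=0.2$ over the monotone choice $\lambda=0$.

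Iteration bounds are known for path-following smoothing methods, which control the smoothing parameter differently. See Burke and Xu [2] and the recent polynomial bound of Dai, Diao, Liu and Zhang [5]. For gradient-related methods in unconstrained optimization, non-monotone line searches keep the worst-case order of the monotone one [4], [7]. It is natural to ask whether the results of [13] can be strengthened to a uniform rate, and whether non-monotonicity is harmless here too. We know of no published answer to either question.

In this paper we answer both for the algorithm of [13]. Let $\Psi:=\|H\|^2$ and $p:=\log_2(1/\lambda)$.

- On bounded classes of problems, $\Psi(z^k)=O((\log k)^{-p})$, whereas the monotone algorithm has a polynomial rate (Theorem 4.1).
- The order $(\log k)^{-p}$ cannot be improved, even for $\mathcal K=\mathcal K^3$ and a starting point used in the experiments of [13] (Theorem 5.1).
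- Returning the best iterate does not remove the loss. On the same problems, the non-monotone algorithm can take superpolynomially longer than the monotone one to meet a tolerance for the first time (Theorem 6.1).

Each hard problem has a unique solution, at which the non-singularity assumption of [13] holds. The problems depend on $k$ and are finely tuned, and their vectors $b$ and $c$ tend to zero. Thus the results concern the worst case, in exact arithmetic.

The exponent $p$ comes from two memories that fade at different speeds. During $T$ steps of quadratic convergence the smoothing parameter falls to about $\exp(-2^T)$, and it can never grow again. The reference value of the line search falls only to about $\lambda^T$. One accepted step can therefore raise $\Psi$ to $\lambda^T$ when almost no smoothing is left, and we show that the iterates can then stall for a doubly exponential number of steps.

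Stalling of damped Newton methods near singular points goes back to Powell [11]; see also [3]. Small perturbations of degenerate conic programs are used in [10] to slow down first-order methods.

Section 2 collects preliminaries, and Section 3 recalls the algorithm. The upper and lower bounds are proved in Sections 4 and 5. Section 6 compares the two line searches, and Section 7 concludes.

Norms are Euclidean. We write $f\lesssim f'$ if $f\le Cf'$ for a positive constant $C$, and $f\asymp f'$ if also $f'\lesssim f$. Constants may depend on the parameters of the algorithm, but never on the iteration index.

## 2. Preliminaries

We use the Jordan algebra of the second-order cone [1], blockwise on products. Its product is $x\circ s=L_xs:=(x^{\rm T}s,x_1\tilde s+s_1\tilde x)$, and its identity is $\mathbf e=(1,0)$. Every vector $q$ has the decomposition

$$q=\frac{\xi_1u_1+\xi_2u_2}{\sqrt2},\qquad \xi_i(q)=q_1+(-1)^i\|\tilde q\|,\qquad u_i(q)=\frac1{\sqrt2}\Big(1,(-1)^i\frac{\tilde q}{\|\tilde q\|}\Big),$$

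where $\tilde q/\|\tilde q\|$ is any unit vector if $\tilde q=0$. The function $\xi_1$ is concave and $\xi_2$ is convex. A scalar function $f$ acts by $f(q):=(f(\xi_1)u_1+f(\xi_2)u_2)/\sqrt2$.

Let $q\in\mathcal R^3$ with $\tilde q\ne0$, and complete $u_1,u_2$ to an orthonormal basis by $u_3$. Then $\nabla\xi_i=\sqrt2u_i$. For smooth $f$, the Jacobian of $q\mapsto f(q)$ has the eigenvectors $u_1,u_2,u_3$, with the eigenvalues (see [6])

$$f'(\xi_1),\qquad f'(\xi_2),\qquad \frac{f(\xi_2)-f(\xi_1)}{\xi_2-\xi_1}.\tag{2.1}$$

The smoothing function used in [13], which originates in [8], is

$$\varphi(\mu,x,s)=(1+\mu)(x+s)-\sqrt{(1-\mu)^2q^2+4\mu^2\mathbf e},\qquad q:=x-s.$$

Put $S(t):=\sqrt{(1-\mu)^2t^2+4\mu^2}$ and $h(t):=\frac12(S(t)+(1-\mu)t)$. Then

$$F:=\tfrac12\varphi=x+\mu s-h(q)=s+\mu x-h(-q).\tag{2.2}$$

Direct calculation gives

$$h(t)h(-t)=\mu^2,\quad h(t)-h(-t)=(1-\mu)t,\quad h'=\frac{(1-\mu)h}{S},\quad \partial_\mu h=\frac{2\mu-th}{S}.\tag{2.3}$$

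Let $0<\mu\le\frac12$ and $\zeta:=|t|+\mu$. Then $h$ is positive and convex, $0<h'<1$, $S\asymp\zeta$ and $\mu^2/S\le h$. It follows that

$$(1-\mu)\max\{t,0\}\le h(t)\le\max\{t,0\}+\mu,\qquad h'\asymp\frac h\zeta\gtrsim\frac{\mu^2}{\zeta^2},\tag{2.4}$$

$$h'(t)\lesssim\frac{\mu^2}{t^2}\quad(t<0),\qquad |\partial_t^i\partial_\mu^lh|\lesssim h\,\zeta^{-i}\mu^{-l}\quad(i+l\le2).\tag{2.5}$$

## 3. The algorithm

For $z=(\mu,x,y,s)$ let

$$H(z):=(\mu,\ b-Ax,\ c-A^{\rm T}y-s,\ \varphi(\mu,x,s)),\qquad \Psi_k:=\Psi(z^k)=\|H(z^k)\|^2.$$

**Algorithm 3.1** ([13]). Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $\mu_0>0$ with $\kappa:=\gamma\mu_0<1$. Choose $z^0=(\mu_0,x^0,y^0,s^0)$, and set $\Gamma_0:=\Psi_0$, $Q_0:=1$. For $k=0,1,\dots$ do the following.

*Step 1.* Put $M_k:=\min\{1,\Psi_0,\dots,\Psi_k\}$ and solve $H(z^k)+H'(z^k)\Delta z^k=(\kappa M_k,0,0,0)$.

*Step 2.* Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

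$$\Psi(z^k+\alpha\Delta z^k)\le[1-2\sigma(1-\kappa)\alpha]\Gamma_k.\tag{3.1}$$

*Step 3.* Set $Q_{k+1}:=\lambda_kQ_k+1$ and $\Gamma_{k+1}:=(\lambda_kQ_k\Gamma_k+\Psi_{k+1})/Q_{k+1}$.

Here $0\le\lambda_k\le\lambda$ for a fixed $\lambda\in(0,1)$, and $\gamma M_k$ is the quantity $\beta(z^k)$ of [13]. The *monotone algorithm* is the case $\lambda_k\equiv0$.

By [13, Lemmas 3.1, 3.2, 4.1 and Theorem 3.2], $H'(z)$ is invertible whenever $\mu>0$ and $A$ has full row rank, the algorithm is well defined, and

$$\Psi_k\le\Gamma_k,\qquad\Gamma_{k+1}\le\Gamma_k,\qquad 0<\kappa M_k\le\mu_{k+1}\le\mu_k.\tag{3.2}$$

In particular $H(z^k)\neq0$, so the exact stopping test of [13] is never met. Since $Q_{k+1}\le1/(1-\lambda)$, we also have

$$\Gamma_{k+1}\le\lambda\Gamma_k+(1-\lambda)\Psi_{k+1}\le[1-2\sigma(1-\kappa)(1-\lambda)\alpha_k]\Gamma_k.\tag{3.3}$$

**Lemma 3.1.** *Let $0<\alpha\le1-2\sigma$. Suppose that the second derivative of $t\mapsto H(z^k+t\Delta z^k)$ has norm at most $(1-\kappa)\|H(z^k)\|/\alpha$ on $[0,\alpha]$. Then $\alpha$ satisfies (3.1), even with $\Psi_k$ in place of $\Gamma_k$.*

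*Proof.* Since $M_k\le\|H(z^k)\|$, Taylor's formula gives

$$\|H(z^k+\alpha\Delta z^k)\|\le[1-\tfrac12(1-\kappa)\alpha]\|H(z^k)\|.$$

Square this inequality and use $\alpha\le1-2\sigma$. □

## 4. Convergence analysis

Let $\mathcal C(r,R)$ be the class of problems and starting points such that Assumption 1.1 holds, $\mathcal K$ has at most $r$ factors, and some optimal solution $(x^*,y^*,s^*)$ satisfies

$$\|x^*\|,\ \|s^*\|,\ \|x^0\|,\ \|s^0\|,\ \|H(z^0)\|\le R.$$

In this section constants depend only on $r$, $R$ and the parameters. We first bound the best residual, without optimizing the exponent.

**Lemma 4.1.** *On $\mathcal C(r,R)$ we have $M_k\lesssim k^{-1/5}$ for $k\ge1$.*

*Proof.* Put $v:=(1-\mu)q$ and $Z:=\sqrt{v^2+4\mu^2\mathbf e}$. The symmetric matrices $L_Z$ and $L_v$ commute, and their eigenvalues give

$$\|L_Z^{-1}L_v\|\le1,\qquad\|L_Z^{-1}\|\le1/(2\mu).\tag{4.1}$$

Hence $Z$ is $|1-\mu|$-Lipschitz in $q$. If $d_x\perp d_s$, then $\|d_x+d_s\|=\|d_x-d_s\|=\|(d_x,d_s)\|$, and so

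$$\|\varphi(\mu,x+d_x,s+d_s)-\varphi(\mu,x,s)\|\ge2\min\{1,\mu\}\|(d_x,d_s)\|.\tag{4.2}$$

The same lower bound holds for $\|\varphi'_xd_x+\varphi'_sd_s\|$.

Fix $k$, write $\mu=\mu_k$, and let $\theta:=\prod_{i<k}(1-\alpha_i)$. The linear residuals are $\theta$ times their initial values. Therefore both

$$(x^k,s^k)-\theta(x^0,s^0)-(1-\theta)(x^*,s^*)\quad\text{and}\quad(\Delta x^k,\Delta s^k)-\theta(x^*-x^0,s^*-s^0)$$

lie in $\ker A\times\operatorname{range}A^{\rm T}$. Applying (4.2) to the first vector gives $\|(x^k,s^k)\|\lesssim1/\mu$. As $|\Delta\mu_k|\le\mu$, we get $\|\varphi'_\mu\Delta\mu_k\|\lesssim1$. The Newton equation and the linearized form of (4.2), applied to the second vector, now give $\|(\Delta x^k,\Delta s^k)\|\lesssim1/\mu$.

Along the search ray, with $0\le\alpha\le\frac12$, the smoothing parameter $\mu(\alpha)$ is at least $\mu/2$. Moreover $\|v'\|\lesssim1/\mu$ and $\|v''\|\lesssim1$. Differentiating $Z^2$ yields

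$$Z\circ Z'=v\circ v'+4\mu(\alpha)\Delta\mu_k\mathbf e,\qquad Z\circ Z''=v\circ v''+v'^2+4\Delta\mu_k^2\mathbf e-Z'^2.$$

By (4.1), $\|Z'\|\lesssim\mu^{-1}$ and $\|Z''\|\lesssim\mu^{-3}$. Since $\|H(z^k)\|\ge\mu$, Lemma 3.1 gives $\alpha_k\gtrsim\mu^4\gtrsim M_k^4$.

The sequence $M_k$ is non-increasing. So (3.3) shows that, for some constant $c_0>0$,

$$M_k\le\Gamma_k\le R^2\exp(-c_0kM_k^4)\le R^2/(c_0kM_k^4).\qquad\square$$

**Theorem 4.1.** *Let $0\le\lambda_k\le\lambda$ and $p=\log_2(1/\lambda)$. On $\mathcal C(r,R)$,*

$$\Psi_k\le\Gamma_k\lesssim(\log k)^{-p}\qquad(k\ge2).$$

*For the monotone algorithm, $\Psi_k\lesssim k^{-1/5}$.*

*Proof.* In the monotone case $\Psi_k\le\max\{1,R^2\}M_k$, and Lemma 4.1 applies.

In general, put $\ell_k:=-\log(\kappa^2M_k)$. Then $2\log(1/\kappa)\le\ell_0\lesssim1$, because $\Psi_0\ge\mu_0^2$. By (3.2), $\Psi_{k+1}\ge\mu_{k+1}^2\ge\kappa^2M_k^2$. Hence $\ell_k\le\ell_{k+1}\le2\ell_k$.

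Let $k_0:=0$, and for $j\ge1$ let $k_j$ be the first index with $\ell_{k_j}>2^{j-1}\ell_0$. Then $\ell_{k_j}\le2^j\ell_0$, so these indices increase strictly. For $j\ge1$ a new minimum is attained at $k_j$, so $\Psi_{k_j}=M_{k_j}\le\kappa^{2^j-2}$. By (3.2) and (3.3),

$$\Gamma_{k_j}\le\lambda\Gamma_{k_{j-1}}+\kappa^{2^j-2},\qquad\text{whence}\qquad\Gamma_{k_j}\le\lambda^j\Big(R^2+\sum_{i\ge1}\lambda^{-i}\kappa^{2^i-2}\Big)\lesssim\lambda^j.$$

Given $k$, take $j=\lceil\log_2(\ell_k/\ell_0)\rceil$. Then $k_j\le k$, so $\Gamma_k\lesssim(\ell_0/\ell_k)^p$. Finally, $\ell_k\gtrsim\log k$ by Lemma 4.1. □

## 5. A matching lower bound

From now on $\mathcal K=\mathcal K^3$. Let $0\le\omega\le\omega_0$, where $\omega_0$ is a sufficiently small absolute constant. Define the orthonormal vectors

$$a:=(\cos\omega,\sin\omega,0),\qquad v:=\tfrac1{\sqrt2}(-\sin\omega,\cos\omega,1),$$

and the planes $V:=a^\perp$ and $\Pi:=\operatorname{span}\{a,v\}$. Then $a\in\operatorname{int}\mathcal K$, and $\mathbf e\notin\Pi$ when $\omega>0$. Let the rows of $U\in\mathcal R^{2\times3}$ be an orthonormal basis of $V$. For $L>0$ and $\rho,g\ge0$ we consider

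$$A=LU,\qquad b=\rho Av,\qquad c=ga,\qquad (x^0,y^0,s^0)=(\mathbf e,0,c).\tag{5.1}$$

After one unit step the linear equations hold at all later iterates, which therefore have the form

$$x=\rho v+\tau a,\qquad s=ga+w,\qquad\tau\in\mathcal R,\ w\in V.\tag{5.2}$$

At such points $\Psi=\mu^2+4\|F\|^2$.

**Lemma 5.1.** *For $\rho,g>0$, problem (5.1) satisfies Assumption 1.1 and has a unique primal-dual solution, with $\|x^*\|\lesssim\rho$ and $\|s^*\|\lesssim g$. The map $H$ is smooth near $z^*=(0,x^*,y^*,s^*)$, and $H'(z^*)$ is non-singular.*

*Proof.* Strict feasibility follows from $a\in\operatorname{int}\mathcal K$. The primal feasible set is a ray. Its end point $x^*$ is a nonzero boundary point of $\mathcal K$ of norm $O(\rho)$. Complementarity and $a^{\rm T}s^*=g$ determine $s^*$ as a positive multiple of $u_1(x^*)$. Thus $\xi_1(q^*)<0<\xi_2(q^*)$, and $H$ is smooth near $z^*$.

A null vector of $H'(z^*)$ has $\Delta\mu=0$, $\Delta x\in\mathcal Ra$, $\Delta s\in V$ and $\Delta x=J\Delta q$. By (2.1), $J$ has the eigenvalues $0$, $1$ and a number in $(0,1)$ on $u_1,u_2,u_3$. From $\Delta x\perp\Delta s$ we get $u_3^{\rm T}\Delta q=0$. Hence $\Delta x\in\mathcal Ru_2\cap\mathcal Ra=\{0\}$ and $\Delta s\in\mathcal Ru_1\cap V=\{0\}$. Then $\Delta y=0$ as well. □

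The *unit-step sequence* of (5.1) is defined by taking $\alpha_k=1$ for all $k$ and omitting $\Psi_0$ from $M_k$, so that $\mu_1=\kappa$. Each of its terms $(\mu_k,x^k,s^k)$ is independent of $L$ and continuous in $(\omega,\rho,g)$. Since $\Psi_i\ge\mu_i^2\ge\mu_k^2$ for $i\le k$, it satisfies

$$\mu_{k+1}\ge\kappa\mu_k^2\qquad(k\ge1).\tag{5.3}$$

We first examine the limiting problem.

**Lemma 5.2.** *For $\omega=\rho=g=0$, the unit-step sequence has $x^k=\tau_k\mathbf e$ and $s^k=0$. Moreover $\mu_k\to0$, and $\tau_k\in[\tau_-,\tau_+]$ for some constants $\tau_\pm>0$.*

*Proof.* The form of the iterates follows from rotational symmetry. The remaining equation is $F=\tau-h(\tau)=0$. We drop the index $k$ and mark the next iterate by $+$. Put

$$W:=h(\tau),\qquad B:=\mu/W^2,\qquad\theta:=\mu^+/\mu\in(0,1].$$

By (2.3), the Newton step is

$$\tau^+=\frac{2\theta BW+(1-\theta)\tau}{1+B}.\tag{5.4}$$

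Since $2BW/(1+B)\le\sqrt\mu$, we have $0<\tau_k\le\tau_+:=\max\{1,\sqrt{\mu_0}\}$.

Suppose that $\mu_k\to\bar\mu>0$. Then $\theta_k\to1$, so $\tau_{k+1}=\mathcal N(\tau_k)+o(1)$, where $\mathcal N$ is the Newton map of $F$ for fixed $\mu=\bar\mu$. We have $\mathcal N\le\sqrt{\bar\mu}$, so $\limsup\tau_k\le\sqrt{\bar\mu}$. Also $\mathcal N(\tau)>\tau$ on $[0,\sqrt{\bar\mu})$, because $F$ is increasing and vanishes at $\sqrt{\bar\mu}$. Taking a subsequence along which $\tau_k$ converges and $\tau_{k+1}\to\liminf\tau_k$, we conclude that $\tau_k\to\sqrt{\bar\mu}$. Then $\Psi_k\to\bar\mu^2$ and $\bar\mu\le\kappa\bar\mu^2$, which is impossible as $\bar\mu\le\kappa<1$. Hence $\mu_k\to0$.

For $k\ge1$ we have $W\ge\mu$ and $F=\mu\tau-\mu^2/W=O(\mu)$. Thus $\theta\lesssim\mu$. Put $Y:=\mu^2/W^2=\mu B\le1$. From $\tau\ge W(1-Y)$, $W^+\ge(1-\mu^+)\tau^+$ and (5.4),

$$\frac{W^+}{W}\ge(1-\mu^+)\frac{2\theta B+(1-\theta)(1-Y)}{1+B}.\tag{5.5}$$

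For large $k$ the right side is at least $\frac32\theta$. Indeed, $B$ is large if $Y\ge\frac12$, and $(1-\theta)(1-Y)\ge2\theta$ otherwise. So $Y^+\le\frac49Y$. Consequently the right side of (5.5) is eventually at least $1/(2+2B)$, which gives

$$Y^+\lesssim(\mu+Y)^2Y,\qquad B^+\lesssim\mu B(1+B)^2.$$

If $B_k\ge1$ for all large $k$, then $Y\ge\mu$ and $Y^+\lesssim Y^3$. This forces $\log(1/\mu_k)\ge\log(1/Y_k)\gtrsim3^k$, contrary to (5.3). So $B_k<1$ for arbitrarily large $k$, and from such an index on $B_k$ decreases geometrically. Now $\mu_k,\theta_k,Y_k,B_k$ are all summable. By (5.5), $\liminf W_k>0$, and hence $\liminf\tau_k>0$. □

For the rest of this section let $\lambda_k\equiv\lambda$, and fix $\eta\in(0,\frac1{20})$. Constants may depend on $\eta$ and, once it is fixed, on $\omega$. The symbol $o(\cdot)$ refers to $T\to\infty$ and is uniform in $k$.

The next lemma produces $T$ unit steps, followed by one step that uses up the whole allowance of the line search.

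**Lemma 5.3.** *There are constants $\omega\in(0,\omega_0]$ and $\chi,\Lambda>0$ with the following property. For a sufficiently large integer $T$, put*

$$\varepsilon:=\exp(-\chi2^T),\qquad\rho^2:=\Lambda\lambda^T,\qquad\nu:=\varepsilon^{1-6\eta}.$$

*Then there are $g\in[\varepsilon^{1+8\eta},\varepsilon^{1+2\eta}]$ and $L\asymp1$ such that Algorithm 3.1, applied to (5.1), satisfies*

(i) $\alpha_0=\dots=\alpha_{T-1}=1$, *and* $\|H(z^k)\|>g$ *for* $k\le T$;

(ii) $\mu_T\le\varepsilon^{2-2\eta}$, $x^{T+1}=\rho(v-2a)$ *and* $s^{T+1}=O(g)$;

(iii) $\Gamma_T=4\rho^2(5+o(\nu))$.

*Proof. Step 1: a local estimate.* Consider a point (5.2) with $\tau\in[\tau_-/2,2\tau_+]$ and with $\mu,\rho,\|s\|$ small. Then $q$ lies in a fixed compact subset of $\operatorname{int}\mathcal K$. There $h(-q)=\mu^2h(q)^{-1}$, and $h(q)^{-1}$ is smooth in $(\mu,q)$ up to $\mu=0$. By (2.2), a full Newton step with target $\mu^+\in(0,\mu]$ satisfies

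$$s^++\mu^+x+\mu\Delta x=O(\mu^2(1+\|\Delta q\|)).$$

Taking components along $a$ and $V$ gives first $\|\Delta q\|\lesssim1+g/\mu$, and then

$$\Delta\tau=-\frac g\mu+O\Big(\mu+\frac{\mu^+}\mu+g\Big),\qquad w^+=O(\mu^2+\mu^++g\mu).\tag{5.6}$$

These estimates are uniform in $\omega\le\omega_0$.

Let the point be a term of the unit-step sequence with $g\le\mu$. By (5.3) and (5.6), $\|w^+\|\le C_1\mu^+$ for a constant $C_1$. If also $\|w\|\le C_1\mu$, then $\Psi\lesssim\mu^2$. Hence, for a constant $C_2$,

$$|\log\mu^+-2\log\mu|\le C_2,\qquad|\Delta\tau|\le g/\mu+C_2\mu.\tag{5.7}$$

*Step 2: the quadratic phase.* Choose an index $k_*$ at which the smoothing parameter $\mu_*$ in Lemma 5.2 is small enough for Step 1, and such that

$$C_2+1\le\eta\log(1/\mu_*),\qquad 100\,C_2\mu_*\le\tau_-.$$

Put $\chi:=2^{-k_*-1}\log(1/\mu_*)$. By continuity we can fix $\omega>0$ so that, for all small $\rho$ and $g$, the unit-step sequence satisfies

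$$|\log(\mu_{k_*}/\mu_*)|\le1,\qquad\|w^{k_*}\|\le C_1\mu_{k_*},\qquad\tau_{k_*}\in[\tfrac34\tau_-,\tfrac32\tau_+].$$

Let $g$ range over the stated interval. By (5.3), $\mu_k\ge\varepsilon^{1+\eta}$ for $k<T$, so $\sum_{k<T}g/\mu_k\le T\varepsilon^\eta=o(1)$. Induction with (5.7) now gives, for $k_*\le k\le T$,

$$\tau_k\in[\tau_-/2,2\tau_+],\qquad\|w^k\|\le C_1\mu_k,\qquad\Big|\frac{\log(1/\mu_k)}{\chi2^{k+1}}-1\Big|\le\eta.$$

In particular $\varepsilon^{2+2\eta}\le\mu_T\le\varepsilon^{2-2\eta}$. Also $\Psi_k\lesssim(\mu_k+g)^2\lesssim\mu_{k-1}^2$ for $k_*<k\le T$. Therefore

$$\sum_{k=1}^T\lambda^{-k}\Psi_k\le C_3,\tag{5.8}$$

where $C_3$ is independent of $T$ and $\Lambda$, provided $T$ is large in terms of $\Lambda$.

For $k<T$ we have $\|H(z^k)\|\ge\mu_k>g$. At $k=T$ we have $a^{\rm T}F=g+\mu_T\tau_T-O(\mu_T^2)\ge g$, so $\|H(z^T)\|\geq 2g$.

*Step 3: the choice of $g$.* Let $\bar\alpha$ be the power of $\delta$ in $(\delta\varepsilon^{1-5\eta},\varepsilon^{1-5\eta}]$. By (5.6),

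$$\tau_T+\bar\alpha\Delta\tau_T=\tau_T-\bar\alpha g/\mu_T+o(1).$$

The quantity $\bar\alpha g/\mu_T$ is at most $\varepsilon^\eta$ at the left end of the interval for $g$, and at least $\delta\varepsilon^{-\eta}$ at the right end. By continuity, some $g$ gives $\tau_T+\bar\alpha\Delta\tau_T=-2\rho$. Fix this $g$.

At $z^T+\bar\alpha\Delta z^T$ we have $x=\rho(v-2a)$, $s=O(g)$ and $q\in-\mathcal K$, so $\|h(q)\|\le\mu_T$. The value of $\Psi$ at this point is therefore

$$\bar\Psi=4\rho^2(5+O(\mu_T/\rho))=4\rho^2(5+o(\nu)).$$

For a step size $\alpha\in[\bar\alpha/\delta,1]$ we have $\tau\le-(1/\delta-1)\tau_-/2$. The same argument then gives $\Psi\gtrsim1$.

*Step 4: the choice of $L$.* The parameter $L$ affects none of the quantities above, but

$$\Psi_0=\mu_0^2+\|\varphi(\mu_0,\mathbf e,c)\|^2+L^2(\sin^2\omega+o(1)).$$

We choose it so that

$$\Psi_0=\frac{\lambda^{-T}Q_T\bar\Psi}{1-2\sigma(1-\kappa)\bar\alpha}-\sum_{k=1}^T\lambda^{-k}\Psi_k.\tag{5.9}$$

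The first term on the right tends to $20\Lambda/(1-\lambda)$. Hence, for a sufficiently large constant $\Lambda$, equation (5.9) has a solution $L\asymp1$, with $\Psi_0\ge1$ and $(1-2\sigma)(1-\lambda)\Psi_0\ge C_3$.

Since $\Psi_0\ge1$, omitting it from $M_k$ changes nothing. Since $Q_k\Gamma_k=\sum_{i\le k}\lambda^{k-i}\Psi_i$, we have $\Gamma_k\ge(1-\lambda)\lambda^k\Psi_0$. By (5.8), the algorithm accepts the unit step for every $k<T$.

At $k=T$, equation (5.9) says that $\bar\alpha$ satisfies (3.1) with equality. All larger trial steps are rejected, because $\Gamma_T=O(\rho^2)=o(1)$. Thus $\alpha_T=\bar\alpha$. As $\bar\alpha=o(\nu)$, assertions (i)–(iii) follow. □

After this step, $q$ moves to the boundary of $-\mathcal K$ and has to follow it. The boundary is curved and the line search has almost no allowance left, so the steps along it are very short.

**Lemma 5.4.** *In the setting of Lemma 5.3, let $N:=\lceil\varepsilon^{-1+7\eta}\rceil$. If $T$ is large, then $\Psi_k\ge19\rho^2$ for $T<k\le T+N$.*

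*Proof.* For $k>T$ write

$$x^k/\rho=v-2a+t_ka,\qquad\hat q^k:=q^k/\rho,\qquad D^k:=\hat q^{k+1}-\hat q^k.$$

Then $t_{T+1}=0$ and $t_{k+1}-t_k=a^{\rm T}D^k$. By (3.2) and Lemma 5.3,

$$\mu_k\le\mu_T=o(\rho^2\nu^2),\qquad\|F(z^k)/\rho\|^2\le5+o(\nu).\tag{5.10}$$

The convex function $l\mapsto\xi_2(lv-2a)$ is negative at $l=1$ and has a unique zero $l_*=2+O(\omega)$ in $(1,\infty)$. Put

$$I:=\{lv-2a:1\le l\le l_*\},\qquad q_*:=l_*v-2a.$$

The vector $u_1(q_*)$ is a multiple of $q_*$, so it lies in $\Pi$. Hence $u_2(q_*)=\sqrt2\mathbf e-u_1(q_*)$ does not lie in $\Pi$. Fix $d_0\in(0,\omega]$ such that $\operatorname{dist}(u_2(q),\Pi)\gtrsim1$ whenever $\|q-q_*\|\le d_0$.

Call $k$ an *interior index* if $\xi_2(\hat q^k)\le-\nu$, and a *boundary index* otherwise. We prove by induction that, for $T<k\le T+N$,

$$|t_k|\le\nu,\quad\xi_2(\hat q^k)\le\nu,\quad\operatorname{dist}(\hat q^k,I)\le d_0,\quad\text{and}\quad\|\hat q^k-q_*\|\le d_0\ \text{ at boundary indices}.\tag{5.11}$$

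This holds at $T+1$, which is an interior index. Assume that it holds up to $k$. Steps 1 and 2 below then apply at all these indices.

*Step 1: the Newton direction.* Let $d:=\Delta q^k/\rho$, so that $\Delta x^k=\rho(a^{\rm T}d)a$ and $D^k=\alpha_kd$. Let $J$ be the Jacobian of $h$ at $q^k$. In this proof, subscripts $1,2,3$ on vectors denote coordinates in the basis $u_1,u_2,u_3$ of $q^k$. By (2.1), the eigenvalues of $J$ satisfy $0<j_1\le j_3\le j_2<1$. By (2.4) and (5.11), $j_3\lesssim\nu$.

The linearization of $F=x+\mu s-h(q)$ reads

$$X:=(J+\mu\,\mathrm{Id})d=P+(1+\mu)(a^{\rm T}d)a,\tag{5.12}$$

where, by (2.4) and (2.5),

$$P:=\rho^{-1}[F+\Delta\mu\,(s-\partial_\mu h(q))]=v-2a+o(1).$$

Thus $X=v+\vartheta a+o(1)$ for some real $\vartheta$.

Put $\pi_i:=(j_i+\mu)^{-1}-(1+\mu)^{-1}$. Then $\pi_1\ge\pi_3\ge\pi_2>0$ and $\pi_1\to\infty$. Substituting $d_i=X_i/(j_i+\mu)$ into the $a$-component of (5.12) gives

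$$\sum_i\pi_ia_iX_i=-\frac{a^{\rm T}P}{1+\mu}=O(1).$$

Because $\operatorname{dist}(\hat q^k,I)\le\omega$, the coordinates of $a$ and $v$ are $(1,1,0)/\sqrt2+O(\omega)$ and $(-1,1,0)/\sqrt2+O(\omega)$, with absolute constants. Dividing the last equation by $\pi_1$, we obtain

$$\vartheta=\frac{1-\pi_2/\pi_1}{1+\pi_2/\pi_1}+O(\omega)+o(1).$$

As $\omega_0$ is small, it follows that

$$\|X\|\lesssim1,\qquad X_2\ge\tfrac12,\qquad d_2>0,\qquad|a^{\rm T}d|\lesssim1.\tag{5.13}$$

By convexity, $d_2>0$ implies that $\xi_2(\hat q^k)$ increases with $k$. So all interior indices precede all boundary indices.

At an interior index, (2.5) and (5.10) give $j_2\lesssim\mu^2/(\rho\nu)^2=o(\mu)$. Hence $\mu d=X+o(1)$. Since $a^{\rm T}d$ is bounded, $\vartheta=o(1)$. Thus

$$D^k=\frac{\alpha_k}{\mu_k}(v+o(1)),\qquad|a^{\rm T}D^k|\lesssim\mu_T\|D^k\|.\tag{5.14}$$

At a boundary index, $X$ is within $o(1)$ of $\Pi$ and has norm at least $\frac12$, while $u_2$ stays away from $\Pi$. Hence $|X_1|+|X_3|\gtrsim1$ and $\|d\|\gtrsim1/\nu$. Thus

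$$|a^{\rm T}D^k|\lesssim\nu\|D^k\|.\tag{5.15}$$

*Step 2: the effect of the line search.* For $w\in V$ we have $\xi_2(w)\gtrsim\|w\|$, because $V\cap(-\mathcal K)=\{0\}$. By (2.4), (5.14) and (5.15), there are positive constants $c_0,C$ such that

$$\|h(q^{k+1})\|/\rho\ge c_0\|D^k\|-C,\qquad\|x^{k+1}+\mu_{k+1}s^{k+1}\|/\rho\le C+o(1)\|D^k\|.$$

So (5.10) forces $\|D^k\|\lesssim1$. In particular $t_{k+1}=O(\nu)$.

Next, $2a-v\in\operatorname{int}\mathcal K$ and $h(q)\in\mathcal K$. Hence $-x^{\rm T}h(q)\gtrsim\rho\|h(q)\|$ at the iterates $T<i\le k+1$. Expanding the square in (2.2) gives, for suitable constants,

$$\|F(z^i)/\rho\|^2\ge5+c_0\max\{\xi_2(\hat q^i),0\}-C|t_i|-o(\nu).\tag{5.16}$$

Together with (5.10), this yields

$$\xi_2(\hat q^{k+1})\lesssim|t_{k+1}|+o(\nu)\lesssim\nu.\tag{5.17}$$

*Step 3: the distance travelled.* By (5.14), the interior steps made so far add up to $l(v+o(1))$, where $l=\sum\alpha_i/\mu_i$. Their total length is $l(1+o(1))$, and it is bounded because their end point is bounded. By (5.17) and the monotonicity of $\xi_2(\hat q^i)$, this end point is within $o(1)$ of $I$. If its index is a boundary index, it is within $o(1)$ of $q_*$.

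For a boundary step $D=D^i$, all vectors involved are bounded. The inequality $\sqrt{f^2+f'^2}\ge f+f'^2/(2\sqrt{f^2+f'^2})$ therefore gives

$$\xi_2(\hat q^{i+1})-\xi_2(\hat q^i)\gtrsim D_2+D_3^2,\qquad D_2>0.$$

By (5.17), the sum of $D_2+D_3^2$ over all boundary steps with $i\le k$ is $O(\nu)$. By (5.15) and $a_1\ge\frac12$, we have $\|D\|\lesssim D_2+|D_3|$. The Cauchy–Schwarz inequality now bounds the total length of these steps by

$$O(\nu+\sqrt{N\nu})=o(1).$$

This proves the last two assertions of (5.11) at $k+1$. Summing (5.14) and (5.15) gives $t_{k+1}=O(\mu_T)+o(\nu)=o(\nu)$. The first inequality in (5.17) then gives $\xi_2(\hat q^{k+1})\le\nu$. The induction is complete, and the lemma follows from (5.16). □

**Theorem 5.1.** *Fix admissible $\delta,\sigma,\gamma,\mu_0$, and let $\lambda_k\equiv\lambda\in(0,1)$. There is $R_0$ such that, for all $R\ge R_0$ and $r\ge1$, and for all sufficiently large $k$,*

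$$\sup_{\mathcal C(r,R)}\Psi(z^k)\asymp(\log k)^{-\log_2(1/\lambda)}.$$

*The lower bound is attained by problems (5.1), which have the properties listed in Lemma 5.1.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, fix $\eta=\frac1{40}$. By Lemma 5.1 and (5.9), the problems of Lemma 5.3 lie in one class $\mathcal C(1,R_0)$.

Given a large $k$, take the least $T$ for which $N\ge k$. Since $\log N\asymp2^T$, we have $T=\log_2\log k+O(1)$. In particular $T<k\le T+N$. Lemma 5.4 gives $\Psi_k\ge19\Lambda\lambda^T\gtrsim(\log k)^{-p}$. □

Equivalently, the number of iterations after which $\|H\|\le\epsilon$ is guaranteed throughout the class is $\exp(\Theta(\epsilon^{-2/p}))$. For the weight $\lambda=0.2$ used in [13], $2/p\approx0.86$. For the monotone algorithm this number is polynomial in $1/\epsilon$.

## 6. Comparison with the monotone line search

In practice the algorithm stops when the residual first meets a tolerance. We now compare the two line searches in this sense, on the problems of Lemma 5.3.

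**Lemma 6.1.** *Apply the monotone algorithm to a problem of Lemma 5.3, with $T$ large. Suppose that $k\ge1$ and $g<\|H(z^k)\|\le\rho^2$. Then, for a constant $c_1>0$, either $\alpha_k\ge c_1\rho$ or*

$$\xi_1(q^{k+1})\le\xi_1(q^k)-c_1(|\xi_1(q^k)|+g^2).\tag{6.1}$$

*Moreover, $|\xi_1(q^k)|\lesssim1/g$.*

*Proof.* The first step does not depend on the weights, so it is a unit step and (5.2) holds. Put $E:=\|H(z^k)\|$ and drop the index $k$. By monotonicity and (3.2), $\kappa E^2\le\mu\le E$.

*Step 1: the current point.* We have $a^{\rm T}F=g+\mu\tau-a^{\rm T}h(-q)$ and $a^{\rm T}h(-q)\gtrsim\|h(-q)\|$. Together with the $V$-component of (2.2), this gives

$$\|h(-q)\|+\|s\|\lesssim E+\mu\max\{\tau,0\}.$$

If $\tau\ge1$, it follows that $q\in\mathcal K$. Then $\|h(-q)\|\le\mu$, and the formula for $a^{\rm T}F$ gives $\mu\tau\lesssim E$. Using also $(1-\mu)q+h(-q)=h(q)\in\mathcal K$, we obtain in all cases

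$$\|h(-q)\|+\|s\|+\mu\|x\|\lesssim E,\qquad-\tau\lesssim E.\tag{6.2}$$

In particular $\|q\|\lesssim E/\mu\lesssim1/g$.

Put $\xi:=\xi_1(q)$, $\zeta:=|\xi|+\mu$, $j:=h'(-\xi)$ and $G:=\xi_2(q)-\xi_1(q)$. Since $x\in\Pi$, $\mathbf e\notin\Pi$, $\|x\|\ge\rho$ and $s=o(\rho)$, we have $G\asymp\|q\|\gtrsim\rho$. By (2.4) and (6.2),

$$\xi_2(q)\asymp G\gtrsim\zeta,\qquad j\zeta\asymp h(-\xi)\lesssim E.$$

Let $J$ be the Jacobian of $h$ at $-q$. Its largest eigenvalue is $j$, with eigenvector $u_1=u_1(q)$. By (2.1), the other two are $O(j\zeta/G)=o(1)$.

*Step 2: the Newton direction.* Write $d:=\Delta q=d_aa+d_V$ with $d_V\in V$. The Newton equation is

$$\mu d_aa-d_V+Jd=-P,\qquad P:=F+\Delta\mu\,(x-\partial_\mu h(-q))=O(E).\tag{6.3}$$

As $a^{\rm T}u_1=1/\sqrt2+O(\omega)$, the compression of $J$ to $V$ has norm at most $\frac34$, and $a^{\rm T}Ja\asymp j$. Eliminating $d_V$ from (6.3) leaves a scalar equation for $d_a$, with coefficient at least $\mu+a^{\rm T}Ja$ and right side $O(E)$. Hence $(\mu+j)|d_a|\lesssim E$ and $\|d_V\|\lesssim E$.

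Let $\xi':=\sqrt2u_1^{\rm T}d$ be the derivative of $\xi_1$ along $d$. Then

$$j|\xi'|\lesssim E,\qquad\|d\|\lesssim|\xi'|+E.\tag{6.4}$$

Now write $d=d'a+d''$ with $u_1^{\rm T}d''=0$. Then $d''=O(E)$ and $\xi'=\sqrt2(a^{\rm T}u_1)d'$. By (2.5), $a^{\rm T}P=g+(\mu+\Delta\mu)\tau+O(j\zeta)$. So (6.2) and the $a$-component of (6.3) give the one-sided bound

$$(\mu+a^{\rm T}Ja)d'\lesssim j\zeta+\mu E.$$

By (2.4), $\mu+j\gtrsim\mu+\mu^2/\zeta^2\ge\mu^{3/2}/\zeta\gtrsim\mu E/\zeta$. Therefore

$$\xi'\le C\zeta.\tag{6.5}$$

*Step 3: the step size.* Let $0\le\alpha\le\alpha_*:=c_0\min\{\rho,\zeta/|\xi'|\}$, with a small constant $c_0$. Then $\alpha\|d\|\lesssim c_0G$, so the spectral gap and $\xi_2$ remain comparable to $G$ along the ray. Derivatives with respect to $\alpha$ therefore satisfy

$$\|u_i'\|\lesssim\frac{\|d\|}G,\qquad\|u_i''\|\lesssim\frac{\|d\|^2}{G^2},\qquad|\xi_i''|\lesssim\frac{\|d\|^2}G\lesssim\frac{\xi'^2}\zeta+\frac{E^2}\rho.$$

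Since $E^2\lesssim\mu\le\zeta$, the derivative of $\xi_1$ remains $O(|\xi'|+\zeta)$. Thus $\xi_1$ changes by $O(c_0\zeta)$, and by (2.5), $h(-\xi_1)$ remains comparable to $j\zeta$. Also $h(-\xi_2)\le h(-\xi_1)$.

Differentiate $F=s+\mu x-\sum_ih(-\xi_i)u_i/\sqrt2$ twice. By (2.5), (6.4) and $|\Delta\mu|\le\mu$,

$$\|F''\|\lesssim\mu|d_a|+j\zeta\Big(1+\frac{|\xi'|}\zeta\Big)^2+\frac{j\|d\|^2}G\lesssim E\Big(1+\frac{|\xi'|}\zeta\Big).$$

For small $c_0$, Lemma 3.1 shows that every $\alpha\in(0,\alpha_*]$ satisfies (3.1). Hence $\alpha_k\ge\delta\alpha_*$.

If $|\xi'|\le\zeta/\rho$, then $\alpha_k\ge\delta c_0\rho$. Otherwise (6.5) forces $\xi'<0$, because $\rho=o(1)$. Concavity then gives

$$\xi_1(q^{k+1})\le\xi+\alpha_k\xi'\le\xi-\delta c_0\zeta.$$

Since $\mu\ge\kappa g^2$, this is (6.1). □

**Theorem 6.1.** *Fix admissible $\delta,\sigma,\gamma,\mu_0$, a weight $\lambda\in(0,1)$ and $\eta_0>0$. There are arbitrarily small $g>0$ and problems (5.1), all in one class $\mathcal C(1,R_0)$, for which the first index $k$ with $\|H(z^k)\|\le g$ is*

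(i) *at least $g^{-1+\eta_0}$ if $\lambda_k\equiv\lambda$;*

(ii) *$O((\log(1/g))^{2+10p})$ if $\lambda_k\equiv0$, where $p=\log_2(1/\lambda)$.*

*Proof.* Use the problems of Lemma 5.3 with $15\eta\le\eta_0$. By Lemmas 5.3 and 5.4, the non-monotone algorithm has $\|H(z^k)\|>g$ for all $k\le T+N$. Since $g\ge\varepsilon^{1+8\eta}$,

$$N\ge g^{-(1-7\eta)/(1+8\eta)}\ge g^{-1+15\eta}.$$

This proves (i).

By Theorem 4.1, the monotone algorithm reaches $\|H\|\le\rho^2$ in $O(\rho^{-20})$ iterations. From then on Lemma 6.1 applies until $\|H\|\le g$. By (3.1), there are $O(\rho^{-1}\log(1/g))$ steps with $\alpha_k\ge c_1\rho$. By (6.1) and $|\xi_1(q^k)|\lesssim1/g$, at most $O(\log(1/g))$ steps of the other kind occur in a row.

The total is $O(\rho^{-20}+\rho^{-1}\log^2(1/g))$. Finally, $\rho^{-2}\asymp\lambda^{-T}\asymp(\log(1/g))^p$, which proves (ii). □

**Remark 6.1.** A small change restores a polynomial rate and still permits non-monotone steps. Replace $\Gamma_k$ in (3.1) by $\min\{\Gamma_k,C\min_{i\le k}\Psi_i\}$, for a fixed $C>1$. By induction, this reference value lies between $\Psi_k$ and $\Gamma_k$. Hence (3.2), (3.3) and Lemmas 3.1 and 4.1 remain valid, and $\Psi_k\lesssim M_k\lesssim k^{-1/5}$ on $\mathcal C(r,R)$.

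## 7. Conclusions

For a constant weight $\lambda\in(0,1)$, the global convergence theorem of [13] can be strengthened to the uniform rate $\Psi(z^k)=O((\log k)^{-\log_2(1/\lambda)})$ on bounded classes of problems. On sufficiently large classes no better rate holds, even for a single three-dimensional cone. On the problems that attain this rate, the non-monotone line search needs nearly $1/g$ iterations to reach a suitable tolerance $g$, while the monotone one needs polylogarithmically many. We do not know whether a single fixed problem can exhibit the logarithmic rate along a subsequence.

## References

[1] *F. Alizadeh, D. Goldfarb*: Second-order cone programming. Math. Program. *95* (2003), 3–51.

[2] *J. Burke, S. Xu*: Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. *112* (2002), 53–76.

[3] *R. H. Byrd, M. Marazzi, J. Nocedal*: On the convergence of Newton iterations to non-stationary points. Math. Program. *99* (2004), 127–148.

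[4] *C. Cartis, Ph. R. Sampaio, Ph. L. Toint*: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization *64* (2015), 1349–1361.

[5] *Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang*: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

[6] *M. Fukushima, Z.-Q. Luo, P. Tseng*: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. *12* (2002), 436–460.

[7] *G. N. Grapiglia, E. W. Sachs*: On the worst-case evaluation complexity of non-monotone line search algorithms. Comput. Optim. Appl. *68* (2017), 555–577.

[8] *Z. H. Huang, J. Han, Z. Chen*: Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function. J. Optim. Theory Appl. *117* (2003), 39–68.

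[9] *Z. H. Huang, S. L. Hu, J. Han*: Convergence of a smoothing algorithm for symmetric cone complementarity problems with a nonmonotone line search. Sci. China, Ser. A *52* (2009), 833–848.

[10] *S. Kang, H. Yang*: Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449 (2026).

[11] *M. J. D. Powell*: A hybrid method for nonlinear equations. In: Numerical Methods for Nonlinear Algebraic Equations (P. Rabinowitz, ed.). Gordon and Breach, London, 1970, 87–114.

[12] *L. Qi, D. Sun, G. Zhou*: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. *87* (2000), 1–35.

[13] *J. Tang, L. Dong, L. Fang, L. Sun*: Analysis of a non-monotone smoothing-type algorithm for the second-order cone programming. Appl. Math., Praha *60* (2015), 35–49.

[14] *H. Zhang, W. W. Hager*: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. *14* (2004), 1043–1056.
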